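\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,latexsym}

\newcommand{\Tr}{{\rm Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Melonic large-$N$ dynamics without random couplings:
the Amit--Roginsky model and its spiked version}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that melonic dynamical equations can hold with no average over the couplings. We treat quadratic equations built from a fixed symmetric tensor of order three, with isotropic Gaussian initial conditions and an optional Langevin force. Suppose that the tensor has an absolutely irreducible symmetry group, and that one non-melonic diagram, the cube, has amplitude at most $N^{1/50}$ when melons have amplitude $N$. Then typical trajectories follow the melonic equations on every compact time interval on which these have a solution. We verify the hypotheses for the Wigner $3j$ tensor. Hence the spherical Amit--Roginsky model, with or without a uniformly random spike, obeys at all fixed times the same large-$N$ equations as the model with Gaussian couplings. Without the spike, this was predicted by Franz and Hertz.
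\end{abstract}

\section{Introduction}
Energy landscapes with very many local minima occur in the physics of glasses, in optimization and in high-dimensional inference. Most exact results on relaxation in such landscapes concern models with random couplings. A standard example is the spiked tensor model \cite{MR}. At order three, its energy on the sphere $|\phi|^2=N$ is
\begin{equation}
 H(\phi)=-\frac g6\sum_{i,j,k}V_{ijk}\,\phi_i\phi_j\phi_k-\frac{\lambda N}{3}\Big(\frac{u\cdot\phi}{N}\Big)^3 ,
\label{H}
\end{equation}
where $u$ is the signal, $|u|^2=N$, and $V$ is a symmetric tensor, usually Gaussian, with $\sum V_{ijk}^2\approx N$.

For $\lambda=0$ this is the spherical $3$-spin glass. Its large-$N$ dynamics is given by the closed equations of \cite{CHS,CK}, proved for a soft spherical constraint in \cite{BDG}. For equations with a signal, see \cite{SM}. Sazonov \cite{Saz} studied the gradient flow with random initial conditions by a path integral, and found saddle point equations of the melonic type familiar from random tensors \cite{Gurau}. That derivation uses two averages, one over the initial conditions and one over $V$. We ask whether the first is enough.

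There is a classical candidate for a positive answer. Amit and Roginsky \cite{AR} argued that melonic diagrams dominate when $V$ is the Wigner $3j$ symbol of three equal large spins; see \cite{BD,BLM} for recent work on this vertex. Mou and Weichman \cite{MW} used it to obtain Kraichnan's direct-interaction equations of turbulence \cite{Kr} as a large-$N$ limit, and Eyink \cite{Ey} gave a non-perturbative derivation within the Martin--Siggia--Rose formalism. Franz and Hertz \cite{FH} concluded that the spherical Amit--Roginsky model, started from a random point, has the dynamics of the $3$-spin glass, although it contains no disorder. These arguments work with formal expansions or functional equations, and to our knowledge the statement about the actual trajectories has not been proved. The rigorous results that we know beyond Gaussian couplings, such as \cite{DG,DLS,FMWW}, concern matrices.

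Estimates of individual diagrams would not settle the question. The number of diagrams grows factorially, and the landscape is very different from a Gaussian one. We show below that its minimum is at most $-cN^{5/4}$, while the Gaussian minimum is of order $-N$. In particular the force is not Lipschitz uniformly in $N$. One has to prove that the trajectory stays away from these deep wells.

Here we prove the prediction of Franz and Hertz for all fixed times and all temperatures $T\ge0$, and extend it to a uniformly random spike (Theorem \ref{thm2}). At $T=\lambda=0$ the initial condition is the only random object. The result follows from a criterion for general quadratic equations (Theorem \ref{thm1}): for a tensor with an absolutely irreducible symmetry group, it suffices to bound one diagram with eight vertices. The proof uses no perturbative expansion. We integrate by parts in the Gaussian data, as in the Malliavin--Stein method \cite{Ch,NP}. The idea that a small crossing contraction forces a semicircular spectrum comes from \cite{Tr2,BBH}.

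Section \ref{general} states and proves the criterion. Section \ref{spiked} checks it for the $3j$ tensor and applies it to \eqref{H}.

\section{Melonic limit for quadratic equations with random initial conditions}
\label{general}

Let $N$ run over an unbounded set of integers, and let $V$ be a non-random real symmetric tensor of order three on $\RR^N$. Write $V_a$ for the matrix $(V_{ajk})_{j,k}$, and put $V(x)=\sum_a x_aV_a$. We denote by $\|A\|$ and $\|A\|_q$ the operator and Schatten norms. A contraction is an operator with $\|A\|\le1$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] $\sum V_{ijk}^2=N$, and $V$ is invariant under a group $\mathsf G\subset O(N)$ that commutes only with scalar matrices.
\item[(H2)] With $\Box_{abcd}=\Tr(V_aV_bV_cV_d)$, one has $\Theta:=\sum_{a,b,c,d}\Box_{abcd}^2\le N^{1/50}$.
\end{itemize}
The number $\Theta$ is the amplitude of the cube graph. By (H1), invariant matrices are scalar and invariant vectors vanish. Therefore
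\begin{equation}
 \sum_aV_a^2=I,\qquad \|V(x)\|_2=|x|,\qquad \Tr\,V_a=0,
\label{schur}
\end{equation}
and every connected melonic vacuum diagram has amplitude $N$.

We consider $n$ vectors $\phi=(\phi^1,\dots,\phi^n)$ in $\RR^N$, with $n$ fixed. Matrices of size $n\times n$ act on the Greek index. Given real constants $g^\alpha_{\beta\gamma}=g^\alpha_{\gamma\beta}$, define the force and the order parameters by
\[
 F^\alpha(\phi)=\frac12\sum_{\beta,\gamma}g^\alpha_{\beta\gamma}V(\phi^\beta)\phi^\gamma,\qquad
 \omega(\phi)=\Big(\frac{\phi^\alpha\cdot\phi^\beta}{N},\ \frac{F^\alpha(\phi)\cdot\phi^\beta}{N}\Big)_{\alpha,\beta}.
\]
The equation, in integral form, is
\begin{equation}
 \phi_t=\varphi+\sigma B_t+\zeta_t+\int_0^t\big[F(\phi_s)+L(s,\omega(\phi_s))\,\phi_s\big]\,ds .
\label{flow}
\end{equation}
The initial condition $\varphi$ is centered Gaussian with $\E\varphi^\alpha_i\varphi^\beta_j=\chi_{\alpha\beta}\delta_{ij}$. The process $B$ is an independent standard Brownian motion in $\RR^{nN}$. The $n\times n$ matrix $\sigma$ may be zero, and we put $\Gamma=\sigma\sigma^T$. The $n\times n$ matrix $L(t,\omega)$ is continuous, and locally Lipschitz in $\omega$ uniformly for bounded $t$. The term $\zeta$ is a small perturbation, which will absorb the corrections due to a spherical constraint.

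The melonic equations involve $n\times n$ matrices $R(t,s)$, $t\ge s$, and $C(t,s)=C(s,t)^T$. Define two kernels by pointwise products in $(t,s)$, with repeated indices summed:
\[
 \Sigma_{\alpha\alpha'}=g^\alpha_{\beta\gamma}\,C_{\beta\beta'}R_{\gamma\gamma'}\,g^{\gamma'}_{\beta'\alpha'},\qquad
 D_{\alpha\alpha'}=\tfrac12\,g^\alpha_{\beta\gamma}\,C_{\beta\beta'}C_{\gamma\gamma'}\,g^{\alpha'}_{\beta'\gamma'} .
\]
For $t\ge s$ the equations read
\begin{align}
 \cE(t,s)&=\int_0^t\Sigma(t,v)C(v,s)\,dv+\int_0^sD(t,v)R(s,v)^T\,dv,\label{melE}\\
 \partial_tR(t,s)&=L_tR(t,s)+\int_s^t\Sigma(t,v)R(v,s)\,dv,\label{melR}\\
 \partial_tC(t,s)&=L_tC(t,s)+\cE(t,s),\qquad \frac{d}{dt}C(t,t)=X_t+X_t^T+\Gamma .\label{melC}
\end{align}
Here $L_t=L(t,C(t,t),\cE(t,t))$, $X_t=L_tC(t,t)+\cE(t,t)$, $R(s,s)=I$ and $C(0,0)=\chi$. After integration in time this is a Volterra system: the integrand at time $t$ is a locally Lipschitz function of $(C,R)$ restricted to times at most $t$. It therefore has a unique continuous solution, which extends as long as it stays bounded.

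\begin{theorem}\label{thm1}
Assume {\rm(H1)} and {\rm(H2)}. Fix $n,g,\chi,\sigma,L$, and a time $t_*$ such that \eqref{melE}--\eqref{melC} have a solution on $[0,t_*]$. There is $c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-N^c}$. For every continuous $\zeta$ with $\sup_t|\zeta_t|\le N^{1/10}$, the solution of \eqref{flow} exists on $[0,t_*]$, and for all $s\le t\le t_*$ and all $\alpha,\beta$,
\[
 \Big|\frac{\phi^\alpha_t\cdot\phi^\beta_s}{N}-C_{\alpha\beta}(t,s)\Big|
 +\Big|\frac{F^\alpha(\phi_t)\cdot\phi^\beta_s}{N}-\cE_{\alpha\beta}(t,s)\Big|\le N^{-1/5}.
\]
Moreover $\|V(\phi_t^\alpha)\|\le c^{-1}\sqrt{\log N}$ on this interval.
\end{theorem}

The rest of the section is the proof. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$. An event is \emph{likely} if its probability is at least $1-e^{-N^c}$ for some $c>0$. We put
\[
 \delta=(\Theta/N)^{1/8},\qquad \kappa=(\log N)^{2/3},
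\]
and write $\Lambda$ for any deterministic factor $e^{O(\kappa)}=N^{o(1)}$, which may change from line to line. We may assume that $L$ is bounded and globally Lipschitz in $\omega$. Indeed, we can modify it outside a large ball, and the conclusion for the modified equation shows that $\omega(\phi_t)$ never leaves that ball.

\paragraph{The cube inequality.}
Let $A\otimes A'$ act on matrices by $Y\mapsto AYA'^T$. For complex matrices $A,A'$ define
\begin{equation}
 W_{A,A'}=\sum_{a,b}A_{ab}\,V_a\otimes V_bA',\qquad
 (W_{A,A'}Y)_{ca}=\Tr(V_cAV_aA'Y^T).
\label{WA}
\end{equation}
The second formula follows from the symmetry of $V$. The operator $W=W_{I,I}$ is self-adjoint and acts by
\[
 W(Y)=\sum_aV_aYV_a=\sum_{a,b}Y_{ab}V_aV_b .
\]
It preserves positivity, $W(I)=I$, and $\Theta=\Tr\,W^4\ge1$. Thus $N^{-1/8}\le\delta\le N^{-49/400}$.

\begin{lemma}\label{cube}
For $x\in\RR^N$ one has $\|V(x)\|\le\delta|x|$. For contractions $A,A'$,
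\[
 \|W_{A,A'}\|_4^4\le\frac{\Theta}{N}\,\|A\|_2\|A'\|_2\le\Theta .
\]
\end{lemma}

\begin{proof}
By (H1), $\sum_{b,c,d}\Box_{abcd}\Box_{a'bcd}=(\Theta/N)\delta_{aa'}$. For a unit vector $x$, Cauchy--Schwarz gives $\|V(x)\|^4\le\Tr\,V(x)^4\le(\Theta/N)^{1/2}$.

Put $S=A'A'^*$ and $\Box'_{abcd}=\Tr(V_aV_bSV_cV_dS)$. Expanding the fourth power,
\[
 \|W_{A,A'}\|_4^4=\sum\bar A_{a_1b_1}A_{a_2b_2}\bar A_{a_3b_3}A_{a_4b_4}\,\Box_{a_1a_2a_3a_4}\,\Box'_{b_1b_2b_3b_4}.
\]
Contracting the first index of $\Box$ with $\bar A$ gives a tensor of squared Euclidean norm $(\Theta/N)\|A\|_2^2$. The other three factors do not increase this norm. Next, $0\le S\le I$, so
\[
 |\Box'|^2=\Tr\big[\big(W^2(S\otimes\bar S)\big)^2\big]\le\Tr\big[W^4(S\otimes\bar S)^2\big]\le\Tr\big[W^4(S\otimes I)\big].
\]
The partial trace of $W^4$ is invariant, so it equals $(\Theta/N)I$. Hence $|\Box'|^2\le(\Theta/N)\|A'\|_2^2$, and Cauchy--Schwarz finishes the proof.
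\end{proof}

\paragraph{A regularized flow.}
For $x\in\RR^{nN}$ put $\|x\|_V=\max_\alpha\|V(x^\alpha)\|\le\delta|x|$. On the convex set $\{\|x\|_V\le3\kappa\}$ the map $F$ is $O(\kappa)$-Lipschitz. Compose $F$ with the nearest-point projection onto this set, convolve with the probability density proportional to $(1-|z|^2)_+^3$, and call the result $\tilde F$. The gradient of this density has $L^1$ norm $O(N)$. So $\tilde F$ is $\mathsf G$-equivariant and $C^2$, with first derivative $O(\kappa)$ and second derivative $O(N\kappa)$ in operator norm. Since $F$ is quadratic and $\Tr\,V_a=0$,
\[
 \tilde F(x)=F(x)\qquad\text{if }\|x\|_V\le2\kappa .
\]
Define $\tilde\omega$ like $\omega$, with $\tilde F$ in place of $F$. Let $y$ solve
\begin{equation}
 y_t=\varphi+\sigma B_t+\int_0^t\big[\tilde F(y_s)+L^N_sy_s\big]ds,\qquad L^N_s=L\big(s,\E\,\tilde\omega(y_s)\big).
\label{reg}
\end{equation}
At fixed $N$, Picard iteration on the bounded deterministic function $L^N$ gives a unique solution on $[0,t_*]$. It is equivariant, so $\E y_t=0$. By Gronwall's inequality, $\sup_t|y_t|\le\Lambda\sqrt N$ holds in $L^2$ and on a likely event. It follows that the event
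\begin{equation}
 |y_t-y_s|\le1\quad\text{whenever }|t-s|\le N^{-2}
\label{grid}
\end{equation}
is likely. This lets us pass from a grid of times to all times.

Write $\varphi=\chi^{1/2}\xi_0$ with $\xi_0$ standard Gaussian, and put $\xi=(\xi_0,B)$. Let $\cH=\RR^{nN}\oplus L^2([0,t_*];\RR^{nN})$ be the Cameron--Martin space of $\xi$. We write $\partial_h$ for the derivative along $h\in\cH$, and $\partial_k$ for the derivatives along an orthonormal basis. Let $M_t$ be the Jacobian matrix of $\tilde F$ at $y_t$, and define the propagator by
\[
 \partial_tU(t,s)=(M_t+L_t^N)U(t,s),\qquad U(s,s)=I .
\]
Then $\partial_hy_t=J_th$, where
\begin{equation}
 J_th=U(t,0)\chi^{1/2}h_0+\int_0^tU(t,s)\,\sigma h(s)\,ds,\qquad \|U(t,s)\|,\ \|J_t\|\le\Lambda .
\label{J}
\end{equation}

We use three standard facts about functions with bounded $\cH$-derivatives. They pass from finite dimension to Wiener space by conditioning on finitely many coordinates.
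\begin{itemize}
\item[(G1)] If $f$ is $b$-Lipschitz along $\cH$, then $\mathbb P(|f-\E f|>bx)\le2e^{-x^2/2}$.
\item[(G2)] Let $\xi^\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi'$, with $\xi'$ an independent copy. Then
\[
 \frac{d}{d\rho}\E\big[f(\xi)f'(\xi^\rho)\big]=\E\sum_k(\partial_kf)(\xi)\,(\partial_kf')(\xi^\rho).
\]
The integral over $\rho\in[0,1]$ is the covariance of $f$ and $f'$ \cite{NP}.
\item[(G3)] If $Z(\xi)$ is a real symmetric $N\times N$ matrix, then
\[
 \E\|Z-\E Z\|\lesssim\sqrt{\log N}\ \E\Big\|\sum_k(\partial_kZ)^2\Big\|^{1/2}.
\]
This is the Maurey--Pisier inequality \cite{Pi} followed by the bound for Gaussian matrix series \cite{Tr1}.
\end{itemize}

For random $N\times N$ matrices and random vectors put $\langle A\rangle=\E\,\Tr A/N$ and $\langle x,x'\rangle=\E\,x\cdot x'/N$. For an $nN\times nN$ matrix, $\langle\cdot\rangle$ is taken block by block. Define
\begin{gather*}
 C^N_{\alpha\beta}(t,s)=\langle y^\alpha_t,y^\beta_s\rangle,\qquad R^N(t,s)=\langle U(t,s)\rangle,\\
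 \cE^N_{\alpha\beta}(t,s)=\langle\tilde F^\alpha(y_t),y^\beta_s\rangle .
\end{gather*}
Let $K=1+\sup\|C\|+\sup\|R\|$, with suprema over times up to $t_*$. Let $\tau$ be the largest time in $[0,t_*]$ such that
\begin{equation}
 \|C^N(t,s)\|\le K,\qquad\|R^N(t,s)\|\le K,\qquad\E\|y_t\|_V\le\kappa/2
\label{boot}
\end{equation}
for all $s\le t\le\tau$. At time zero these inequalities are strict, the last one by (G3) and \eqref{schur}. We shall show that they are strict on $[0,\tau]$, which forces $\tau=t_*$ by continuity. Until then, all times are at most $\tau$.

The function $\|y_t\|_V$ is $\Lambda\delta$-Lipschitz along $\cH$. By (G1) and \eqref{grid}, it is likely that
\begin{equation}
 \|y_t\|_V\le\E\|y_t\|_V+3\qquad\text{for all }t .
\label{concV}
\end{equation}
Hence $\Omega=\{\sup_{t\le\tau}\|y_t\|_V\le\kappa\}$ is likely. Duhamel's formula gives
\begin{equation}
\begin{aligned}
 \partial_hU(t,s)&=\int_s^tU(t,v)\,\partial_hM_v\,U(v,s)\,dv,\\
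 \partial_hJ_t&=\int_0^tU(t,v)\,\partial_hM_v\,J_v\,dv,
\end{aligned}
\label{duh}
\end{equation}
and on $\Omega$ the blocks of $M$ satisfy
\begin{equation}
 M_v^{\alpha\gamma}=\sum_\beta g^\alpha_{\beta\gamma}V(y_v^\beta),\qquad
 \partial_hM_v^{\alpha\gamma}=\sum_\beta g^\alpha_{\beta\gamma}V(\partial_hy_v^\beta).
\label{M}
\end{equation}

\paragraph{A Wick rule for a fixed tensor.}
A \emph{replica} is a combination $\sum_ac_a\xi^{(a)}$, $\sum_ac_a^2=1$, of independent copies of $\xi$. When several copies are present, derivatives are taken in all of them and $\mathsf G$ acts on all of them. A \emph{field} is a vector $y_t^\alpha$ evaluated on a replica. Each expectation below involves boundedly many replicas, and the \emph{good event} is that $\Omega$ holds for all of them. It is likely, so terms of polynomial size contribute a negligible amount on its complement.

For $b\ge1$, call a random complex $N\times N$ matrix $A$ \emph{$b$-tame} if:
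\begin{itemize}
\item[(i)] it is equivariant, $A(O\xi)=OA(\xi)O^T$ for $O\in\mathsf G$;
\item[(ii)] it is $C^1$, with $\|A\|\le b$ and $\sum_k\|\partial_kA\|_2^2\le b^2N^4$ everywhere;
\item[(iii)] on the good event, the map $h\mapsto b^{-1}\partial_hA$ lies in the closed convex hull of the maps $h\mapsto A'V(\Psi h)A''$, where $A'$, $A''$ and $\Psi:\cH\to\RR^N$ are contractions.
\end{itemize}
By (i), $\E A=\langle A\rangle I$. Tameness is preserved by transposition. The constants add under sums and integrals, and a product of $b$- and $b'$-tame matrices is $2bb'$-tame. By \eqref{J}, \eqref{duh} and \eqref{M}, the blocks of $M_t$ and $U(t,s)$ are $\Lambda$-tame. If a prime denotes a second replica, the same is true of the blocks of
\begin{equation}
 J_tJ_s'^T=U(t,0)\,\chi\,U'(s,0)^T+\int_0^{\min(t,s)}U(t,v)\,\Gamma\,U'(s,v)^T\,dv .
\label{JJ}
\end{equation}

The next lemma says that a melon with tame insertions factorizes. Put
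\begin{align*}
 \Phi(A_1,A_2,A_3)&=\frac1N\sum V_{ijk}(A_1)_{ii'}(A_2)_{jj'}(A_3)_{kk'}V_{i'j'k'}\\
 &=\frac1N\Tr\big(A_1^T\,W_{A_3,I}(A_2)\big).
\end{align*}
This form is symmetric in its arguments, and $\Phi(I,I,A)=\Tr A/N$.

\begin{lemma}\label{fact}
If $A_i$ is $b_i$-tame for $i=1,2,3$, then
\[
 \E\,\Phi(A_1,A_2,A_3)=\langle A_1\rangle\langle A_2\rangle\langle A_3\rangle+O(b_1b_2b_3\,\delta^2).
\]
\end{lemma}

\begin{proof}
By (G2), $\E\,\Phi(A_1-\E A_1,A_2,A_3)$ is the sum of
\begin{equation}
 \int_0^1\E\sum_k\Phi\big((\partial_kA_1)(\xi^\rho),\,\partial_kA_2,\,A_3\big)\,d\rho
\label{cov}
\end{equation}
and the same expression with $A_2$ and $A_3$ exchanged. By \eqref{schur}, each map $h\mapsto A'V(\Psi h)A''$ in (iii) is a contraction into the Hilbert--Schmidt matrices, and its rank is at most $N$. For two such maps $\mathcal X,\mathcal Y$, H\"older's inequality and Lemma \ref{cube} give
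\begin{align*}
 \Big|\sum_k\Phi(\mathcal Xh_k,\mathcal Yh_k,A_3)\Big|
 &=\frac1N\big|\Tr\big(W_{A_3,I}\,\mathcal Y\mathcal X^T\big)\big|
 \le\frac1N\|W_{A_3,I}\|_4\,\|\mathcal Y\mathcal X^T\|_{4/3}\\
 &\le b_3\,\Theta^{1/4}N^{-1/4}=b_3\delta^2 .
\end{align*}
The bound extends to convex hulls, and (ii) controls the complement of the good event. So \eqref{cov} is $O(b_1b_2b_3\delta^2)$, and we may replace $A_1$ by $\langle A_1\rangle I$. The same argument then replaces $A_2$ by $\langle A_2\rangle I$.
\end{proof}

For a Gaussian tensor one would now integrate by parts in $V$. The following rule takes the place of that step.

\begin{lemma}\label{wick}
Let $x,x_v$ be fields and let $A,A_v,A_v'$ be $b$-tame. Suppose that on the good event
\[
 \partial_hA=\int A_vV(\partial_hx_v)A_v'\ \pi(dv),
\]
where $\pi$ is a deterministic signed measure of total variation $O(1)$. Then
\[
 \langle V(x)A\rangle=\int\langle x,x_v\rangle\,\langle A_v\rangle\,\langle A_v'\rangle\,\pi(dv)+O(\Lambda b^2\delta^2).
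\]
\end{lemma}

\begin{proof}
Put $Q_{\rho,v}=\sum_k(\partial_kx)(\xi^\rho)\,(\partial_kx_v)^T$. This is a bounded multiple of a block of \eqref{JJ}, so it is $\Lambda$-tame. Since $\E x=0$, (G2) gives
\[
 \langle V(x)A\rangle=\int_0^1\sum_k\big\langle V\big((\partial_kx)(\xi^\rho)\big)\,\partial_kA\big\rangle\,d\rho .
\]
Up to a negligible error, this equals $\int_0^1\!\int\E\,\Phi(Q_{\rho,v},A_v,A_v'^T)\,\pi(dv)\,d\rho$. Apply Lemma \ref{fact}, and note that $\int_0^1\langle Q_{\rho,v}\rangle\,d\rho=\langle x,x_v\rangle$, again by (G2).
\end{proof}

\paragraph{The closed equations.}
Let $\Sigma^N,D^N$ be the kernels built from $C^N,R^N$. By It\^o's formula, \eqref{melC} holds exactly for $C^N,\cE^N,L^N$. Also $\partial_tR^N=L^N_tR^N+\langle M_tU(t,s)\rangle$. Insert \eqref{M} and apply Lemma \ref{wick} to the blocks of $U$, whose derivative is given by \eqref{duh}. This yields
\begin{equation}
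 \langle M_tU(t,s)\rangle=\int_s^t\Sigma^N(t,v)R^N(v,s)\,dv+O(\Lambda\delta^2).
\label{appR}
\end{equation}

To compute $\cE^N$ we use two replicas. A superscript $\rho$ on $y,J,U,M$ means evaluation at $\xi^\rho$. Put $C^\rho_{\alpha\beta}(t,s)=\langle y_t^\alpha,y_s^{\rho,\beta}\rangle$, and let $D^\rho$ be the kernel $D$ built from $C^\rho$. Then $C^0=0$ and $C^1=C^N$. By (G2),
\[
 \partial_\rho C^\rho(t,s)=\langle J_t(J_s^\rho)^T\rangle,\qquad
 \cE^N(t,s)=\int_0^1\langle M_tJ_t(J_s^\rho)^T\rangle\,d\rho .
\]
By \eqref{duh}, the derivative of $J_t(J^\rho_s)^T$ along $h$ is
\[
 \int_0^tU(t,v)\,\partial_hM_v\,J_v(J^\rho_s)^T\,dv+\int_0^sJ_t(J^\rho_v)^T\,\big(\partial_h(M^\rho_v)\big)^T\,U^\rho(s,v)^T\,dv .
\]
Apply Lemma \ref{wick}. The first integral contributes $\int_0^t\Sigma^N(t,v)\,\partial_\rho C^\rho(v,s)\,dv$. The second contributes the integral over $v\le s$ of the kernel
\[
 g^\alpha_{\beta\gamma}\,C^\rho_{\beta\beta'}(t,v)\,\partial_\rho C^\rho_{\gamma\gamma'}(t,v)\,g^{\alpha'}_{\beta'\gamma'}=\partial_\rho D^\rho_{\alpha\alpha'}(t,v),
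\]
multiplied on the right by $R^N(s,v)^T$. Both contributions are total derivatives in $\rho$. Hence
\begin{equation}
 \cE^N(t,s)=\int_0^t\Sigma^N(t,v)C^N(v,s)\,dv+\int_0^sD^N(t,v)R^N(s,v)^Tdv+O(\Lambda\delta^2).
\label{appE}
\end{equation}

Let $e(t)$ be the supremum of $\|C^N-C\|+\|R^N-R\|$ over times at most $t$. Subtract the melonic equations and use \eqref{boot}, \eqref{appR} and \eqref{appE}. We get $e(t)\lesssim\Lambda\delta^2+\int_0^te(v)\,dv$, so
\begin{equation}
 \|C^N-C\|+\|R^N-R\|+\|\cE^N-\cE\|\le\Lambda\delta^2\qquad(s\le t\le\tau).
\label{close}
\end{equation}
In particular, the first two inequalities in \eqref{boot} are strict.

\paragraph{The trajectory avoids the deep wells.}
It remains to bound $\E\|y_t\|_V$. Let $J_t^\alpha$ be the $\alpha$ component of $J_t$. By (G3),
\begin{equation}
 \E\|V(y_t^\alpha)\|\lesssim\sqrt{\log N}\ \E\big\|W\big(J^\alpha_t(J_t^\alpha)^T\big)\big\|^{1/2}.
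\label{nck}
\end{equation}
The bound $\|J_t\|\le\Lambda$ is too weak here. We shall split the propagator into a bounded part and a part with small Hilbert--Schmidt norm. The next lemma handles the latter.

\begin{lemma}\label{small}
Let $S$ be real and $\Lambda$-tame, with $\langle SS^T\rangle\le\Lambda\delta^{2/5}$. Then $\E\|W(SS^T)\|\le\Lambda N^{-1/1000}$.
\end{lemma}

\begin{proof}
Put $Z=W(SS^T)$, so that $\E Z=\langle SS^T\rangle I$. In view of (G3), we must bound
\begin{equation}
 \Big\|\sum_k(\partial_kZ)^2\Big\|^{1/2}=\sup_{|x|=1}\Big(\sum_k|\partial_kZ\,x|^2\Big)^{1/2}.
\label{semi}
\end{equation}
This is a seminorm of the map $h\mapsto\partial_hZ$. On the good event, that map is $\Lambda$ times an element of the closed convex hull of the maps $h\mapsto W(AV(\Psi h)A')$, where $A,A',\Psi$ are contractions and $\min(\|A\|_2,\|A'\|_2)\le\|S\|_2$. For such a map, the sum over $k$ in \eqref{semi} is at most
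\[
 \sum_a|W(AV_aA')x|^2=\sum_{a,c}\big|\Tr\big(V_cAV_aA'V(x)\big)\big|^2=\big\|W_{A,A'}V(x)\big\|_2^2,
\]
by \eqref{WA}. Since $\|V(x)\|_2=1$, Lemma \ref{cube} bounds \eqref{semi} by $\Lambda(\Theta\|S\|_2/\sqrt N)^{1/4}$. By Jensen's inequality, its expectation is at most $\Lambda(\Theta\delta^{1/5})^{1/4}$. Finally, (H2) gives $\Theta\delta^{1/5}=\Theta^{41/40}N^{-1/40}\le N^{-9/2000}$.
\end{proof}

Fix $t$ and $\alpha$, and put $q=C^N_{\alpha\alpha}(t,t)\le K$ and $\eta=\delta^{2/5}$. For ${\rm Im}\,z\ge\eta$, the resolvent $G=(z-V(y_t^\alpha))^{-1}$ satisfies $\partial_hG=GV(\partial_hy_t^\alpha)G$ and is $\Lambda\eta^{-2}$-tame. For $\mathfrak g(z)=\langle G\rangle$, Lemma \ref{wick} gives the semicircle equation
\begin{equation}
 z\mathfrak g-1=q\,\mathfrak g^2+O(\Lambda\eta^{-4}\delta^2)=q\,\mathfrak g^2+O(\Lambda\eta).
\label{sc}
\end{equation}
Suppose that $|{\rm Re}\,z|\ge4\sqrt K$. Then $|\mathfrak g|=K^{-1/2}$ is impossible, since \eqref{sc} would give $4\le2+o(1)$. As $\mathfrak g\to0$ when ${\rm Im}\,z\to\infty$, we have $|\mathfrak g|<K^{-1/2}$. The imaginary part of \eqref{sc} at $z=x+i\eta$ reads
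\[
 (x-2q\,{\rm Re}\,\mathfrak g)\,{\rm Im}\,\mathfrak g=O(\Lambda\eta),
\]
so $|{\rm Im}\,\mathfrak g|\le\Lambda\eta$. The mean spectral measure $\nu$ of $V(y_t^\alpha)$ satisfies $\nu([x-\eta,x+\eta])\le2\eta\,|{\rm Im}\,\mathfrak g(x+i\eta)|$. Cover the set $4\sqrt K\le|x|\le\kappa$ by such intervals, and use $\Omega$ beyond $\kappa$. This gives
\begin{equation}
 \nu\big(|x|\ge4\sqrt K\big)\le\Lambda\delta^{2/5}.
\label{tail}
\end{equation}

Choose a real smooth compactly supported function $\psi$, independent of $N$, with $\psi(x)=x$ for $|x|\le4\sqrt K$. Put
\[
 \bar M_v^{\alpha\gamma}=\sum_\beta g^\alpha_{\beta\gamma}\,\psi\big(V(y_v^\beta)\big),
\]
and let $\bar U$ be the propagator of $\bar M_v+L^N_v$. Then $\|\bar U\|=O(1)$, with no factor $\Lambda$. The Fourier representation of $\psi$ and the formula
\[
 \partial_he^{i\theta Y}=i\theta\int_0^1e^{ir\theta Y}\,\partial_hY\,e^{i(1-r)\theta Y}dr
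\]
show that the blocks of $\bar M$ are $\Lambda$-tame. By Duhamel's formula, so are those of $\bar U$. By \eqref{M} and \eqref{tail}, $\E\|M_v-\bar M_v\|_2^2\le\Lambda\delta^{2/5}N$. Since
\[
 (U-\bar U)(t,s)=\int_s^tU(t,v)(M_v-\bar M_v)\bar U(v,s)\,dv,
\]
each block $S_{\beta,s}=(U-\bar U)^{\alpha\beta}(t,s)$ satisfies the hypotheses of Lemma \ref{small}. By \eqref{JJ}, in the order of symmetric matrices,
\[
 J^\alpha_t(J_t^\alpha)^T\lesssim I+\sum_\beta\Big(S_{\beta,0}S_{\beta,0}^T+\int_0^tS_{\beta,s}S_{\beta,s}^T\,ds\Big).
\]
Apply the positive map $W$, then Lemma \ref{small} and \eqref{nck}. We obtain
\begin{equation}
 \E\|y_t\|_V\lesssim\sqrt{\log N}=o(\kappa).
\label{hess}
\end{equation}
The last inequality in \eqref{boot} is therefore strict too, and $\tau=t_*$.

\paragraph{Removing the regularization.}
The vectors $y_t^\alpha$ and $\tilde F^\alpha(y_t)$ are $\Lambda$-Lipschitz along $\cH$, and their mean square norms are at most $\Lambda N$. For two such vectors $x,x'$, apply (G1) to $|x\pm x'|$ and polarize. Together with \eqref{grid}, this shows that it is likely that
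\begin{equation}
 \big|x\cdot x'/N-\langle x,x'\rangle\big|\le\Lambda N^{-2/5}
\label{conc}
\end{equation}
for all such pairs at all times. We work on this event and on \eqref{concV}. Then $|y_t|\lesssim\sqrt N$ and $\|y_t\|_V\le\kappa$.

Let $\phi$ be the maximal solution of \eqref{flow}, and put $d_t=|\phi_t-y_t|$. As long as $d_t\le1/\delta$, we have $\|\phi_t\|_V\le\kappa+1$. Hence
\[
 |F(\phi_t)-F(y_t)|\lesssim\kappa d_t,\qquad|\omega(\phi_t)-\omega(y_t)|\lesssim\kappa d_t/\sqrt N .
\]
Subtracting \eqref{reg} from \eqref{flow} and using \eqref{conc}, we get
\[
 d_t\le\Lambda N^{1/10}+O(\kappa)\int_0^td_s\,ds .
\]
So $d_t\le\Lambda N^{1/10}=o(1/\delta)$. The solution therefore exists on $[0,t_*]$ and obeys this bound throughout. The estimates of Theorem \ref{thm1} now follow from \eqref{close} and \eqref{conc}, since $\Lambda(\delta^2+N^{-2/5})=o(N^{-1/5})$. The bound on $\|V(\phi_t^\alpha)\|$ follows from \eqref{concV} and \eqref{hess}. \qed

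\section{Spiked tensor model with the Amit--Roginsky coupling}
\label{spiked}

Let $\ell$ be even and $N=2\ell+1$. Let $Y_1,\dots,Y_N$ be an orthonormal basis of the real spherical harmonics of degree $\ell$. The Amit--Roginsky tensor is
\begin{equation}
 V_{ijk}=c_\ell\int_{S^2}Y_iY_jY_k ,
\label{ARt}
\end{equation}
with $c_\ell$ fixed by $\sum V_{ijk}^2=N$. Up to a sign, it is $\sqrt N$ times the $3j$ symbol of three spins $\ell$, written in a real basis. Hypothesis (H1) holds for the action of $SO(3)$. For $f=\sum_i\phi_iY_i$, the spherical gradient flow of \eqref{H} with $\lambda=0$ is
\begin{equation}
 \partial_tf=\tfrac12gc_\ell\,\Pi_\ell(f^2)-\mu f ,
\label{pde}
\end{equation}
where $\Pi_\ell$ projects on degree $\ell$ and $\mu$ keeps the $L^2$ norm fixed.

\begin{proposition}\label{ar}
The tensor \eqref{ARt} satisfies $\Theta\lesssim\log N$, and hence {\rm(H2)} for large $N$. It also satisfies $\max_{|x|=1}\sum V_{ijk}x_ix_jx_k\gtrsim N^{-1/4}$.
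\end{proposition}

The second statement gives $\min H\le-cN^{5/4}$ for fixed $g>0$ and $\lambda$, as announced in the introduction.

\begin{proof}
The $N\times N$ matrices decompose into the spins $j=0,\dots,N-1$. On spin $j$, the operator $W$ acts as the scalar \cite{Ed}
\[
 w_j=(-1)^jN\begin{Bmatrix}\ell&\ell&j\\ \ell&\ell&\ell\end{Bmatrix},\qquad w_0=1,\quad w_1=\tfrac12 .
\]
Thus $\Theta=\sum_j(2j+1)w_j^4$. The three-term recurrence for $6j$ symbols \cite{SG} reads, for $0\le j\le N-1$,
\begin{equation}
 a(j+1)w_{j+1}+a(j)w_{j-1}=2b(j+\tfrac12)\,w_j ,
\label{rec}
\end{equation}
where
\[
 a(x)=x\Big(1-\frac{x^2}{N^2}\Big),\qquad b(x)=x\Big(\frac12-\frac{x^2+1/4}{N^2}\Big).
\]
With $x_*^2=\frac34N^2-\frac18$, one has
\[
 a^2-b^2=\Big(1+\frac1{2N^2}\Big)\frac{x^2(x_*^2-x^2)}{N^2}.
\]
So $x_*$ is a turning point. Put $\Delta=\theta N^{1/3}$, where the small constant $\theta$ is chosen below.

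\emph{Before the turning point.} For $0<x<x_*$ put $p=(a^2-b^2)^{-1/4}$, and define $k(x)\in(0,\pi)$ by $ae^{ik}=b+ip^{-2}$. We compare $w$ with the WKB approximation
\[
 v_j=p(j+\tfrac12)\exp\Big(i\sum_{l=1}^jk(l)\Big),
\]
whose residual is $r_j=a(j+1)v_{j+1}+a(j)v_{j-1}-2b(j+\frac12)v_j$. Let $1\le j\le x_*-\Delta$, and put
\[
 x=j+\tfrac12,\qquad\epsilon_j=j^{-2}+(x_*-j)^{-2},\qquad h_j=\big(N/(x_*-j)\big)^{1/2}.
\]
On $[x-1,x+1]$ the explicit formulas give $(\log p)''=O(\epsilon_j)$, $bp^2=O(h_j)$ and $(bp^2)''=O(\epsilon_jh_j)$. In particular $p(x)p(x\pm1)=p(x\pm\frac12)^2e^{O(\epsilon_j)}$, and so
\[
 \bar v_jr_j=\sum_\pm\big[(bp^2)(x\pm\tfrac12)\pm i\big]e^{O(\epsilon_j)}-2(bp^2)(x)=O(\epsilon_jh_j).
\]
The Wronskian $\mathcal W_j=a(j)(w_jv_{j-1}-w_{j-1}v_j)$ satisfies
\[
 \mathcal W_{j+1}-\mathcal W_j=-w_jr_j,\qquad{\rm Im}(\bar v_j\mathcal W_j)=-w_je^{O(\epsilon_j)} .
\]
Hence $|w_j|\lesssim|v_j\mathcal W_j|$ and $|\mathcal W_{j+1}|\le(1+O(\epsilon_jh_j))|\mathcal W_j|$. We have $\mathcal W_1=O(1)$ and $\sum_j\epsilon_jh_j\lesssim1+\theta^{-3/2}$. The Wronskian is therefore bounded, and
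\begin{equation}
 w_j^2\le c_\theta\,h_j/j\qquad(1\le j\le x_*-\Delta).
\label{wkb}
\end{equation}
These indices contribute to $\Theta$ at most a constant times $\sum_jN/(j(x_*-j))\lesssim\log N$.

\emph{Near and beyond the turning point.} For $z_j=(-1)^jw_j$, the recurrence becomes
\begin{equation}
 a(j+1)(z_{j+1}-z_j)-a(j)(z_j-z_{j-1})+q_jz_j=0 ,
\label{SL}
\end{equation}
with $q_j=(2j+1)\big(3N^2-2-(2j+1)^2\big)/(2N^2)$. This coefficient changes sign at a real point $j_0=x_*+O(1)$. For $N/2\le j<N$ it equals $j_0-j$ times a factor bounded above and below by positive constants. Since $a(N)=0$, downward induction in \eqref{SL} from $j=N-1$ shows that $|z_j|$ is non-increasing for $j\ge j_0$.

Let $\gamma_j$ vanish for $j\le x_*-3\Delta$, equal $1$ for $j\ge x_*-2\Delta$, and be linear in between. Put $f_j=\gamma_jz_j$ and $\mathcal D=\sum_ja(j+1)(f_{j+1}-f_j)^2$. Multiply \eqref{SL} by $\gamma_j^2z_j$ and sum by parts. Using \eqref{wkb}, we find
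\[
 \mathcal D-\sum_jq_jf_j^2=\sum_ja(j+1)(\gamma_{j+1}-\gamma_j)^2z_jz_{j+1}\le c'_\theta .
\]
Near $x_*$ the coefficient $a$ is of order $N$. By Cauchy--Schwarz,
\begin{equation}
 f_j^2\lesssim\Delta\,\mathcal D/N\qquad(|j-x_*|\le3\Delta),
\label{poinc}
\end{equation}
with a constant independent of $\theta$. So the terms with $q_j>0$ add up to $O(\Delta^3\mathcal D/N)=O(\theta^3\mathcal D)$. Fix $\theta$ so that this is at most $\mathcal D/2$. Then
\[
 \mathcal D+\sum_{j>j_0}(j-j_0)f_j^2\lesssim1 .
\]
Together with \eqref{poinc} and the monotonicity of $|z_j|$, this gives $\sum_jf_j^2\lesssim N^{-1/3}$ and $\max_jf_j^2\lesssim N^{-2/3}$. The indices $j\ge x_*-2\Delta$ thus contribute at most $2N\sum_jf_j^4=O(1)$ to $\Theta$. This proves the first statement.

For the second, take unit spinors $s_1,s_2,s_3\in\mathbb C^2$. The $3j$ invariant, evaluated on the unit coherent states $s_a^{\otimes2\ell}$, has modulus \cite{Ba}
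\[
 \Big(\frac{(2\ell)!^3}{(3\ell+1)!\,\ell!^3}\Big)^{1/2}\prod_{a<a'}|\det(s_a,s_{a'})|^\ell .
\]
For three coplanar directions at angles $2\pi/3$, each determinant has squared modulus $3/4$. By Stirling's formula the value is then of order $\ell^{-3/4}$, so the value of $V$ is of order $N^{-1/4}$. Passing to real and imaginary parts and polarizing costs only a constant factor.
\end{proof}

We now turn to the dynamics of \eqref{H}. With $P_\phi=I-\phi\phi^T/N$, the Langevin equation on the sphere $|\phi|^2=N$ at temperature $T$ is, in It\^o form,
\begin{equation}
 d\phi=-P_\phi\nabla H(\phi)\,dt-T\,\frac{N-1}{N}\,\phi\,dt+\sqrt{2T}\,P_\phi\,dB .
\label{lang}
\end{equation}
For $T=0$ it is the gradient flow. We take $u$ uniform on the sphere, and $\phi_0$ uniform subject to $u\cdot\phi_0=m_0N$. For $m_0=0$, one may instead take $\phi_0$ uniform and independent of $u$. The limiting equations, for scalar functions and $t\ge s$, are
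\begin{equation}
\begin{aligned}
 \partial_tR(t,s)&=-\mu(t)R(t,s)+g^2\int_s^tC(t,v)R(t,v)R(v,s)\,dv,\\
 \partial_tC(t,s)&=-\mu(t)C(t,s)+\lambda m(t)^2m(s)+\frac{g^2}2\int_0^sC(t,v)^2R(s,v)\,dv\\
 &\qquad+g^2\int_0^tC(t,v)R(t,v)C(v,s)\,dv,\\
 \dot m(t)&=-\mu(t)m(t)+\lambda m(t)^2+g^2\int_0^tC(t,v)R(t,v)m(v)\,dv,\\
 \mu(t)&=T+\lambda m(t)^3+\frac{3g^2}2\int_0^tC(t,v)^2R(t,v)\,dv,
\end{aligned}
\label{CK}
\end{equation}
with $C$ symmetric, $C(t,t)=R(t,t)=1$ and $m(0)=m_0$. These are the equations known for Gaussian $V$ \cite{CHS,CK,SM}. At $\lambda=0$ they are equations (8) and (9) of \cite{FH}, in the arXiv version.

\begin{theorem}\label{thm2}
Let $V$ be the Amit--Roginsky tensor, or any family satisfying {\rm(H1)} and {\rm(H2)}. Fix $g>0$, $\lambda\ge0$, $T\ge0$ and $m_0\in[0,1]$, and choose $u,\phi_0$ as above. Then \eqref{CK} has a unique solution for all times. For every $t_*<\infty$ there is $c>0$ such that, for large $N$, with probability at least $1-e^{-N^c}$, the solution of \eqref{lang} satisfies
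\[
 \Big|\frac{\phi_t\cdot\phi_s}N-C(t,s)\Big|+\Big|\frac{u\cdot\phi_t}N-m(t)\Big|+\Big|\frac{H(\phi_t)}N+\frac{\mu(t)-T}3\Big|\lesssim N^{-1/5}
\]
for all $s,t\le t_*$.
\end{theorem}

\begin{proof}
We treat the signal as a second vector that does not move. Take $n=2$ and $(\phi^1,\phi^2)=(\phi,u)$. Let $g^1_{11}=g$ be the only non-zero coupling, and let $\sigma={\rm diag}(\sqrt{2T},0)$. Writing $\omega=(Q,E)$, put
\[
 \chi=\begin{pmatrix}1&m_0\\m_0&1\end{pmatrix},\qquad
 L=\begin{pmatrix}-T-E_{11}-\lambda Q_{12}^3&\ \lambda Q_{12}^2\\0&0\end{pmatrix}.
\]
The pair $(\phi_0,u)$ can be built from two independent standard Gaussian vectors by the Gram--Schmidt procedure, or by normalization alone in the independent case. It is likely that this moves them by at most $N^{1/20}$. Equation \eqref{lang} then has the form \eqref{flow}, where $\zeta_t$ is this initial correction plus, in the first component,
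\[
 \frac TN\int_0^t\phi\,ds-\sqrt{2T}\,Z_t,\qquad Z_t=\frac1N\int_0^t\phi\,(\phi\cdot dB).
\]
The vector martingale $Z$ has total quadratic variation $t$. By It\^o's formula, $(1+|Z_t|^2)^{1/2}$ is at most $1+t/2$ plus a real martingale of quadratic variation at most $t$. So $\sup_t|\zeta_t|\le N^{1/10}$ is likely.

The Volterra system \eqref{CK} has a unique maximal solution, on an interval $[0,t_{\max})$. It gives a solution of \eqref{melE}--\eqref{melC} with
\begin{gather*}
 C_{11}=C,\qquad C_{12}(t,s)=m(t),\qquad C_{21}(t,s)=m(s),\\
 R_{11}=R,\qquad C_{22}=R_{22}=1,\qquad R_{21}=0 .
\end{gather*}
The remaining entry $R_{12}$ solves a linear equation and does not affect the others. Since $H/N=-(E_{11}+\lambda Q_{12}^3)/3$, Theorem \ref{thm1} gives the stated estimate for every $t_*<t_{\max}$.

It remains to show that $t_{\max}=\infty$. The estimate just proved and Cauchy--Schwarz give $|C|\le1$ and $|m|\le1$. Regard $\mu$ as given and remove it by an integrating factor. Picard iteration for the first three equations then preserves non-negativity, so $C,R,m\ge0$. Consequently $\mu\ge0$ and
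\[
 \partial_tR(t,s)\le g^2\int_s^tR(t,v)R(v,s)\,dv .
\]
By comparison with the corresponding equality,
\[
 R(t,s)\le\sum_{k\ge0}\frac{(g(t-s))^{2k}}{k!\,(k+1)!}\le e^{2g(t-s)} .
\]
The solution is bounded on bounded intervals, and so it is global.
\end{proof}

Franz and Hertz use a complex field. After rescaling, its real and imaginary parts form a system with $n=2$ and the totally symmetric coupling $g_{111}=-g_{122}=g/\sqrt2$, $g_{112}=g_{222}=0$. Here $\sum_{\beta,\gamma}g_{\alpha\beta\gamma}g_{\alpha'\beta\gamma}=g^2\delta_{\alpha\alpha'}$. With $\chi=I$, $\Gamma=2TI$ and $L=-\mu(t)I$, the solution of \eqref{CK} at $\lambda=0$, multiplied by the identity, solves \eqref{melE}--\eqref{melC}. Theorem \ref{thm1} therefore covers the complex model as well, at all fixed times.

\section{Concluding remarks}
For tensors satisfying (H1) and (H2), the randomness of the initial condition alone produces the melonic equations. In particular, the deterministic equation \eqref{pde}, started from a random spherical harmonic of high degree, relaxes like a mean-field spin glass. At every fixed time its energy is of order $N$, although states with energy below $-cN^{5/4}$ exist. Any statement about the solution of \eqref{CK}, such as the aging described in \cite{CK}, is thus also a statement about this model when $N\to\infty$ is taken first.

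Theorem \ref{thm1} does not require a gradient structure. If $g$ and $L$ are the coefficients of a Galerkin truncation of the Navier--Stokes equation, then \eqref{melE}--\eqref{melC} are the direct-interaction equations. This proves the limit proposed in \cite{MW,Ey} for finitely many modes, centered Gaussian data and white-noise forcing, on every compact interval where the limiting equations have a solution.

We have not treated times growing with $N$, tensors of order four or more, a non-random spike, or initial variances that depend on the coordinate as in \cite{Saz}. The exponent $1/50$ in (H2) is not optimized. Its smallness is needed only for Lemma \ref{small} and for the numerical rates, and it is natural to ask whether $\Theta\le N^{1-\epsilon}$ already implies the melonic limit.

\end{document}
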